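# The Price of Reusing Samples in Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected gradient method PG-RMC of Cherapanamjeri, Gupta and Jain recovers an incoherent low-rank $n\times n$ matrix from a nearly linear number of entries, an optimal fraction of which may be corrupted. Its analysis draws fresh samples in every iteration, whereas its implementation reuses one sample. Such sample splitting is usually regarded as a proof device. We show that it cannot be removed. For any expected sample size between $n^{1+\alpha}$ and $o(n^{3/2})$, we construct a matrix of constant rank and incoherence, and corruptions fixed before the sampling, on which PG-RMC without splitting fails with probability tending to one. We also prove that $O(\mu^2rn^{3/2})$ entries suffice without splitting, for every condition number and accuracy. Reusing the sample thus raises the sample complexity of the method from $\widetilde\Theta(n)$ to $\Theta(n^{3/2})$.

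## 1 Introduction

In Robust Matrix Completion (RMC), one sees a few entries of a low-rank matrix, and some of them are wrong. Formally,

$$\text{RMC:}\qquad\text{recover a rank-}r\text{ matrix }L^*\in\mathbb R^{n\times n}\text{ from }\Omega\text{ and }\mathcal P_\Omega(M),\quad M=L^*+\widetilde S^*.$$

Here $\Omega$ is a random set of entries and $\mathcal P_\Omega$ zeroes the others. The matrix $\widetilde S^*$ has at most $\rho n$ nonzero entries in each row and column.

Cherapanamjeri, Gupta and Jain [CGJ16] solve RMC by alternating projected gradient steps with hard thresholding. For $\mu$-incoherent $L^*$, their algorithm PG-RMC tolerates the optimal fraction $\rho=c/(\mu^2r)$ and uses $\widetilde O(\mu^4r^2n)$ entries. Like [HW14, JN15], they split $\Omega$ into independent sets, one per iteration, so their bound grows with the desired accuracy. Their experiments use all of $\Omega$ in every iteration.

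Later work suggests that splitting is unnecessary. Leave-one-out arguments remove it from gradient descent [MWCC20] and from projected gradient descent [DC20] for matrix completion. Where splitting persists in an analysis, as in the recent multiscale initialization of [CLY26], it is dropped in the implementation.

The closest work to ours is by Wang and Wei [WW24]. They remove splitting from a fixed-rank variant of the method of [CGJ16] by making the thresholding function Lipschitz. They point to the discontinuity of hard thresholding as the obstacle to treating the original method. Their bounds, like those for the factorized method of [YPCC16], depend polynomially on the condition number $\kappa$. This leaves the following question:

*Does the guarantee of PG-RMC survive if every iteration uses the same sample?*

We answer it in the negative and determine how much is lost. The contributions are:

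**(a) Lower bound.** Without splitting, PG-RMC needs $\Omega(n^{3/2})$ entries, however small the constant $c$ is (Theorem 1). The instance satisfies all assumptions of [CGJ16], so the algorithm with splitting solves it. We know of no earlier separation of this kind for a matrix completion algorithm.

**(b) Matching upper bound.** Without splitting, $O(\mu^2rn^{3/2})$ entries suffice at the optimal corruption fraction (Theorem 2). The bound has no logarithmic factor and does not depend on $\kappa$ or on the accuracy.

**Techniques.** In our example, hard thresholding turns the signs of tiny errors into a large perturbation that is correlated with $\Omega$. This resembles overfitting in adaptive data analysis [DFH+15] and one-bit time reversal in acoustics [DTF99], although here no adversary ever sees the sample. The upper bound combines the eigenvector expansion of [NNS+14, JN15, CGJ16] with the spectral gap of the sampling graph, a tool used in [BJ14].

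**Notations.** We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for entrywise norms, and $\|\cdot\|_{2,\infty}$ for the largest row norm. A *line* is a row or a column. The *dilation* of $Z$ is $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. The map $P_k$ is rank-$k$ SVD truncation, $\sigma_i^*=\sigma_i(L^*)$, and $\nu=\mu^2r$.

**Paper Organization.** Section 2 states the algorithm. Section 3 gives the results, the hard instance and a proof outline. Full proofs are in the Appendix.

## 2 Algorithm

Let $\psi_\zeta(x)=x$ if $|x|<\zeta$ and $\psi_\zeta(x)=0$ otherwise, applied entrywise. The following is Algorithm 1 of [CGJ16] with every sample set equal to $\Omega$ and with their choice $\eta=4\nu/n$. We have merged the sparse update into the gradient step. The normalization $\hat p$ may be either $|\Omega|/n^2$ or the sampling probability $p$.

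> **Algorithm 1** (PG-RMC with one sample). Input: $\Omega$, $\mathcal P_\Omega(M)$, $\nu$, accuracy $\epsilon$, and $\sigma\ge\sigma_1^*$.
>
> 1. Set $T=\lceil10\log(10\nu\sigma/\epsilon)\rceil$, $L^{(0)}=0$, $\zeta_0=\eta\sigma$, $\bar M=\hat p^{-1}\mathcal P_\Omega\psi_{\zeta_0}(M)$ and $q=k_0=0$.
> 2. While $\sigma_{k_q+1}(\bar M)>\epsilon/(8\nu)$:
>    - Increase $q$ by one and set $k_q=|\{i:\sigma_i(\bar M)\ge\sigma_{k_{q-1}+1}(\bar M)/2\}|$.
>    - For $t=0,\dots,T$:
>      - $M^{(t)}=L^{(t)}+\hat p^{-1}\mathcal P_\Omega\psi_{\zeta_t}(M-L^{(t)})$
>      - $L^{(t+1)}=P_{k_q}(M^{(t)})$
>      - $\zeta_{t+1}=\eta\big(\sigma_{k_q+1}(M^{(t)})+2^{2-t}\sigma_{k_q}(M^{(t)})\big)$
>    - Set $L^{(0)}=L^{(T)}$, $\bar M=M^{(T)}$ and $\zeta_0=\zeta_{T+1}$.
> 3. Return $\widehat L=L^{(0)}$.

One pass through the outer loop is a *stage*. An iteration *keeps* a sampled entry if its residual is less than $\zeta_t$ in absolute value, and *cuts* it otherwise. An entry is *clean* if $\widetilde S^*$ vanishes there.

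## 3 Analysis

We use the assumptions of [CGJ16], for square matrices.

**Assumption 1 (Incoherence).** $L^*=U^*\Sigma^*V^{*\top}$ has rank $r$, and $\|U^*\|_{2,\infty},\|V^*\|_{2,\infty}\le\mu\sqrt{r/n}$.

**Assumption 2 (Sampling).** Each entry belongs to $\Omega$ independently with probability $p$.

**Assumption 3 (Sparsity).** $\widetilde S^*$ is fixed before $\Omega$ is drawn and has at most $\rho n$ nonzero entries per line, where $\rho=c/\nu$.

Our main result is the following.

**Theorem 1.** *For every $c>0$ there are integers $r$ and $n_0$ with the following property. Fix $\alpha>0$, let $n\to\infty$ through multiples of $n_0$, and suppose that*
$$n^{1+\alpha}\le pn^2=o(n^{3/2}).$$
*Then there are deterministic $L^*,\widetilde S^*$ satisfying Assumptions 1 and 3 with $\mu^2=3$ such that, with probability $1-o(1)$, for all $\sigma\ge\sigma_1^*$ and $0<\epsilon\le\sigma_1^*/n$, Algorithm 1 returns $\widehat L$ with*
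$$|\widehat L_{1j}-L^*_{1j}|\ge\frac{\|L^*\|_\infty}{\log n}\qquad\text{for all }j\le n/3.$$
*In particular, $\|\widehat L-L^*\|_F\ge\sigma_1^*/(\sqrt{3n}\log n)>\epsilon$.*

For small $c$, Theorem 1 of [CGJ16] states that PG-RMC with splitting reaches Frobenius error $\epsilon$ with high probability once $pn^2\ge C\nu^2n\log^2n\log^2(\nu\sigma_1^*/\epsilon)$. It therefore succeeds on the same instance, with the same $p$ and with $\epsilon=\sigma_1^*/n$.

The next result shows that the bound $n^{3/2}$ is tight.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let Assumptions 1–3 hold, and let*
$$pn^2\ge C_0\,\mu^2r\,n^{3/2}.$$
*Then with probability at least $1-n^{-2}$, for all $\sigma\in[\sigma_1^*,2\sigma_1^*]$ and $0<\epsilon\le\sigma_1^*$, Algorithm 1 stops after at most $r$ stages with $\|\widehat L-L^*\|_F\le\epsilon$. Only the support of $\widetilde S^*$ must be fixed in advance. Its values may depend on $\Omega$.*

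| | Thresholding | Splitting | Order of $\rho$ | Samples |
|---|---|---|---|---|
| [CGJ16] | hard | yes | $1/\nu$ | $O(\nu^2n\log^2n\log^2(\nu\sigma_1^*/\epsilon))$ |
| [WW24] | Lipschitz | no | $1/(\kappa\nu)^2$ | $O(\kappa^4\nu^3n\log n)$ |
| Theorem 1 | hard | no | $1/\nu$ | $\Omega(n^{3/2})$ at constant $\nu$ |
| Theorem 2 | hard | no | $1/\nu$ | $O(\nu n^{3/2})$ |

*Table 1: Projected gradient methods for RMC.*

### 3.1 Proof Outline for Theorem 1

**Parameters.** Fix a transcendental $\gamma$ with $0<\gamma<\min\{c/2,10^{-3}\}$, and an odd integer $\ell\ge100/\gamma^2$. Transcendence serves only to exclude ties at the threshold. Put $k=\ell+1$, $r=k+2$ and $\rho_0=\gamma/\ell$. Let $n=3N$, with $N$ a multiple of $\ell2^\ell$. Define

$$d=pN,\qquad\omega=\min\{\sqrt N/d,\ \log n\}^{1/5},\qquad\theta=\frac{\omega}{\sqrt d},\qquad\delta=\frac1{\omega^3d^2},$$
$$m=\lceil\tfrac12\log_2\log n\rceil,\qquad\tau=4r\,2^{-m}.$$

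Thus $\omega\to\infty$, $\theta\to0$ and $\tau\asymp(\log n)^{-1/2}$.

**The low-rank matrix.** Let $f=(1,0,\dots,0)\in\mathbb R^k$, $h=\sqrt{3\ell}/2$ and $\beta=\sqrt{\ell/(\ell-1)}$. The rows $v_i$ of $V\in\mathbb R^{N\times k}$ are as follows.

- There are $N/\ell$ *heavy* indices, including $i=1$, with $v_i=hf$.
- The other indices are *light*, with $v_i=\beta(\frac12,x)$. Each $x\in\{\pm1\}^\ell$ occurs the same number $N'$ of times.

We call $v_i$ the *type* of $i$. We have

$$\frac1N\sum_{\rm light}v_iv_i^\top=\Lambda:=\mathrm{diag}(\tfrac14,1,\dots,1),\qquad\frac1N\sum_{\rm light}v_i=\frac f{2\beta},\qquad\frac1N\sum_{\rm heavy}v_iv_i^\top=\tfrac34ff^\top.\tag{1}$$

So $V^\top V=NI$, and $\|v_i\|^2\le r$. Let $L^*$ consist of three $N\times N$ diagonal blocks:

$$L^*=\mathrm{diag}\big(VV^\top,\ \ 2^{-m}\mathbf 1\mathbf 1^\top,\ \ 2^{-m}\theta\,\mathbf 1\mathbf 1^\top\big).$$

Assumption 1 holds with $\mu^2=3$. Moreover $\eta=4r/N$, $\sigma_1^*=N$, $\eta\sigma^*_{k+1}=\tau$ and $\eta\sigma^*_{k+2}=\theta\tau$. Let $A_1,A_2,A_3$ be the 0/1 sampling matrices of the blocks.

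**The corruptions.** There are three groups.

- *Seed.* In row 1, set $\widetilde S^*_{1j}=\tau/\omega$ on $\lfloor N/\omega\rfloor$ heavy columns.
- *Ramp.* In block 3, fix a set with $g=\lceil\omega\sqrt{N/d}\rceil$ entries per line, numbered $l=1,\dots,gN$. Corrupt entry $l$ so that $M$ equals $-\tau\pi_l$ there, where
$$\pi_l=\pi_*+r(l-gN/2)/N^2,\qquad\pi_*=\mathbb E\|A_2\|/d.$$
Let $A'$ be $A_3$ with these positions zeroed, and put
$$\zeta_*=4\pi_*+\theta\,\mathbb E\|A'\|/d-2rg/N=4+o(1).$$
- *Mirror.* In block 1, for each ordered pair of light types, take an $N'\times N'$ circulant pattern with $\lfloor\rho_0N'/2\rfloor$ signs $s_{ij}=+1$ and equally many signs $s_{ij}=-1$ per line. On these entries set $\widetilde S^*_{ij}=s_{ij}(\zeta_*+\delta)\tau$.

For large $n$, every line has at most $\rho_0N\le cn/\nu$ corruptions, so Assumption 3 holds.

**What goes wrong.** In stage 1 the threshold settles near $\tau$. The mirror is cut, and the seed leaves a faint error on the rows at distance two from row 1 in the sampling graph.

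At the start of stage 2, the threshold rises to about $4\tau$ for one iteration. The ramp cancels its random fluctuation, so it lands just below the size of the mirror entries. A mirror entry is then kept exactly when the faint error has the same sign and exceeds about $\delta\tau$.

Since $d^2=o(N)$, almost every row at distance two is joined to row 1 by a single path. The resulting perturbation returns along these paths without cancellation. Row 1 loses its heavy entries and afterwards converges no faster than $(3/4)^t$. The threshold decays like $2^{-t}$ and overtakes it. The key lemma records the outcome.

**Lemma 1.** *There are constants $y_*>0$ and $t_0$ such that, for each fixed $t\ge t_0$, the following holds with probability $1-o(1)$. We have $k_1=k$ and $k_2=k+1$. In iteration $t$ of stage 2, $\zeta_t=(2^{3-t}+o(1))\tau$, and $L^{(t)}$ is block diagonal with ranks $k,1,0$. Its entrywise error on block 2 is $o(\tau)$, and on block 1*
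$$\big|(L^{(t)}-L^*)_{ij}-\tau y_*\langle f,v_j\rangle\,1_{\{i=1\}}\big|\le\rho_0^{t-3}\tau.$$

From then on, every sampled entry of row 1 in block 1 is treated as an outlier.

**Conclusion.** At the optimal corruption fraction, the nearly linear sample complexity of PG-RMC depends on sample splitting. Without it, the order is $n^{3/2}$. The example uses finely tuned corruptions and the rise of the threshold between stages, so it does not contradict good performance on typical data. It also does not cover sample sizes $n^{1+o(1)}$. We leave open whether monotone or randomized hard thresholds admit a nearly linear bound with one sample.

## 4 Appendix

Section 4.1 collects common lemmas. Section 4.2 derives Theorem 1 from Lemma 1, which is proved in Section 4.3. Section 4.4 proves Theorem 2.

In Sections 4.1–4.3, constants $C$ may depend on $\gamma,\ell,\alpha$. All $o(\cdot)$ terms are uniform over matrix indices, $\sigma$ and $\epsilon$. We write $O_P$ for boundedness in probability, and note that $\hat p/p=1+O_P((Nd)^{-1/2})$.

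### 4.1 Common Lemmas

**Lemma 2** ([BvH16, Corollary 3.12 and Remark 3.13]). *Let $Z$ be $n\times n$, with independent centered entries bounded by 1 and of variance at most $p$, where $pn\ge\log n$. Then $\|Z\|\le C\sqrt{pn}$ with probability at least $1-n^{-10}$, for an absolute constant $C$.*

In block 1, let $\mathcal J$ be the set of columns sampled in row 1. For $i\ne1$, let $n_i$ be the number of sampled entries of row $i$ in the columns $\mathcal J$. Let $\mathcal I=\{i\ne1:n_i\ge1\}$. Put
$$s_0=\lceil6/\alpha\rceil,\qquad\xi=1/N+d^{-3}\log^2n.$$
The choice of $\omega$ gives $\xi=o(\delta)$.

**Lemma 3.** *The following hold with probability $1-o(1)$, and (a) holds with probability at least $1-n^{-2}$.*

*(a) For $A\in\{A_1,A_2,A_3\}$, line sums are $d+O(\sqrt{d\log n})$ and $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d$. If $Q$ is the dilation of $A/d$, then $\|Q^{s_0}\|_\infty\le C/N$.*

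*(b) Classify the entries of a line of block 1 by the type of the other index, and by being clean, seed, or mirror of a given sign. A class of size $b$ has $pb+O(\sqrt{d\log n})$ sampled entries. Each line of block 3 has at most five sampled ramp entries.*

*(c) All $n_i\le\log n$, and $|\mathcal I|\le4d^2=o(N)$. For every column $j$ of block 1,*
$$\sum_{i\ne1:\,(i,j)\in\Omega}\big(n_i-1_{\{j\in\mathcal J\}}\big)\le Cd^3\xi=o(d).$$

*Proof.* The counts follow from Bernstein's inequality, and the norm bound from Lemma 2. Since $pg\le n^{-1/5}$, some line has six sampled ramp entries with probability at most $2Nn^{-6/5}$.

Let $\widetilde Q=Q-\mathbb EQ$. Then
$$Q^{s_0}=\widetilde Q^{s_0}+\sum_{a<s_0}Q^a(\mathbb EQ)\widetilde Q^{s_0-1-a}.$$
The first term has norm at most $(C/\sqrt d)^{s_0}\le1/N$. The others have entries at most $C/N$, because $Q$ and $\widetilde Q$ have bounded absolute line sums.

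For (c), condition on row 1. Each $n_i$ is binomial with mean at most $2d^2/N\le1$, so all $n_i\le\log n$ with high probability. Condition also on all columns other than $j$. The displayed sum becomes a weighted sum of independent Bernoulli($p$) variables. Its weights are at most $\log n$ and total at most $4d^2$. Bernstein's inequality bounds it by $C(pd^2+\log^2n)$. ∎

The next two lemmas concern one block $L=VV^\top$. After rescaling they also apply to blocks 2 and 3, with $V=\mathbf 1$ and rank 1 in place of $k$.

Let $\Pi=VV^\top/N$. The orthogonal projection onto $\mathcal T=\{aV^\top+Vb^\top\}$ is $\mathcal P_{\mathcal T}H=H\Pi+\Pi H-\Pi H\Pi$. Let $\|H\|_\bullet$ be the largest absolute line sum of $H$, divided by $N$. Then
$$\|H\|\le N\|H\|_\bullet,\qquad\|\mathcal P_{\mathcal T}H\|_\infty\le C\|H\|_\bullet,\qquad\|\hat p^{-1}\mathcal P_\Omega E\|_\bullet\le C\|E\|_\infty.$$
Define the remainder $\mathcal R(H)=P_k(L+H)-L-\mathcal P_{\mathcal T}H$.

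**Lemma 4.** *Let $\upsilon$ be at most a small constant. Let $\mathbf H$ be the dilation of $H/N$, and let $\mathbf V=\mathrm{diag}(V,V)$.*

*(a) If $\|\mathbf H\|\le\upsilon$ and $\|\mathbf H^a\mathbf V\|_{2,\infty}\le\sqrt r\,\upsilon^a$ for all $a\ge1$, then $\|P_k(L+H)-L\|_\infty\le C\upsilon$.*

*(b) If $\|H\|_\bullet,\|H'\|_\bullet\le\upsilon$, then $\|\mathcal R(H)-\mathcal R(H')\|_\infty\le C\upsilon\|H-H'\|_\bullet$.*

*Proof.* On the circles $|z\mp1|=1/2$, the resolvent of the dilation of $L/N$ is $R(z)=z^{-1}I+\mathbf VB(z)\mathbf V^\top/N$, with $\|B(z)\|\le4$. The dilation of $P_k(L+H)$ equals
$$\sum_{s\ge0}\frac N{2\pi i}\oint z\,R(z)\big(\mathbf HR(z)\big)^s\,dz.$$
The terms $s=0$ and $s=1$ are the dilations of $L$ and $\mathcal P_{\mathcal T}H$.

Expand each resolvent into its two summands. The product containing no $\mathbf V$ integrates to zero, since neither circle encloses 0. Every other product has the form $\mathbf H^a\mathbf VB'\mathbf V^\top\mathbf H^b/N$, with $\|B'\|\le C^{s+1}\upsilon^{s-a-b}$. So term $s$ has entries at most $C^{s+1}\upsilon^s$, which proves (a).

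Term $s$ is multilinear in its $s$ copies of $H$. The same argument bounds it by $C^{s+1}$ times the product of their $\bullet$-norms. Replacing one copy at a time and summing over $s\ge2$ proves (b). ∎

Now fix a set $\Gamma$ with at most $\rho_0N$ entries per line, and a matrix $S$ with $\|S\|_\infty=o(1)$. Put $\Omega'=\Omega\setminus\Gamma$. An iteration that keeps exactly $\Omega'$ maps the error $E$ to
$$\mathcal G(E)=P_k\big(L+E+\hat p^{-1}\mathcal P_{\Omega'}(S-E)\big)-L.$$
Its linear part is $K=\mathcal P_{\mathcal T}(\mathrm{Id}-\hat p^{-1}\mathcal P_{\Omega'})$.

**Lemma 5.** *With probability $1-o(1)$:*

*(a) The norm $\|E\|_\diamond=\sup_{t\ge0}32^t\|K^tE\|_\infty$ is at most $C\|E\|_\infty$.*

*(b) $\mathcal G$ has a fixed point with $\|E^\infty\|_\infty\le C\|\hat p^{-1}\mathcal P_{\mathcal T}\mathcal P_{\Omega'}S\|_\infty+C\|S\|_\infty^2$. If $\|E\|_\infty=o(1)$, then $\|\mathcal G^t(E)-E^\infty\|_\infty\le C16^{-t}\|E-E^\infty\|_\infty$ for all $t$.*

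*(c) If $\Omega\cap\Gamma$ has $o(d)$ entries per line, then $H=\hat p^{-1}\mathcal P_{\Omega'}(L+S)-L$ has norm $o(N)$, and $\|\mathcal G(-L)\|_\infty=o(1)$.*

*Proof.* (a) The operator $K$ is bounded in $\|\cdot\|_\infty$ and maps into $\mathcal T$, so it suffices to work on $\mathcal T$. Write $K=K_0+K_1$, with $K_0=\mathcal P_{\mathcal T}\mathcal P_\Gamma$. By sparsity and $\|v_i\|^2\le r$, the operator $K_0$ has norm at most $3r\rho_0\le1/64$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_F$.

The operator $K_1$ has norm at most $C$ for $\|\cdot\|_\infty$. For $\|\cdot\|_F$ its norm is at most $C\sqrt{\log n/d}\le n^{-\alpha/3}$. This is the tangent-space estimate of [CR09]. It follows from the matrix Bernstein inequality, applied to the entries outside $\Gamma$, because $\|\mathcal P_{\mathcal T}(e_ie_j^\top)\|_F^2\le2r/N$.

Since $\|\cdot\|_\infty\le\|\cdot\|_F\le N\|\cdot\|_\infty$, a word of length $t$ with $j$ letters $K_1$ has $\infty$-norm at most
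$$64^{-(t-j)}\min\{C^j,\ Nn^{-j\alpha/3}\}\le C'64^{-t}.$$
Here we use the first bound for $j<s_0$ and the second for $j\ge s_0$. Summing the $2^t$ words gives (a).

(b) $K$ contracts $\|\cdot\|_\diamond$ by $1/32$. By Lemma 4(b), $\mathcal G$ contracts it by $1/16$ on a ball of small constant radius. Also $\|\mathcal G(0)\|_\infty$ obeys the stated bound, which is $o(1)$. Apply the contraction mapping theorem.

(c) Split $\mathbf H=\mathbf H_0+\mathbf H_1$, where $\mathbf H_1$ comes from $p^{-1}\mathcal P_\Omega L-L$. By Lemma 3, $\mathbf H_1$ has bounded absolute line sums and norm at most $n^{-\alpha/3}$. Moreover, there is $\varepsilon\to0$, with $\varepsilon\ge n^{-\alpha/6}$, that bounds both $\|\mathbf H_1\mathbf V\|_{2,\infty}$ and the absolute line sums of $\mathbf H_0$.

Apply to $\mathbf V$ a word of length $a\ge1$ with $j$ letters $\mathbf H_1$. If $j\ge s_0$, its rows have norm at most $\sqrt Nn^{-j\alpha/3}\varepsilon^{a-j}\le\varepsilon^a$. Otherwise they have norm at most $C\varepsilon^{\max\{a-j,1\}}\le C\varepsilon^{a/s_0}$. So Lemma 4(a) applies with $\upsilon=o(1)$. ∎

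We use two further observations throughout. First, $P_{k_q}$ preserves block-diagonal form whenever $\sigma_{k_q}>\sigma_{k_q+1}$, as will always be the case. Let $G$ denote a block of $M^{(t)}-L^{(t)}$. If $L^{(t)}$ has rank $j$ on that block, then the $(j+1)$-st singular value of $M^{(t)}$ there is at most $\|G\|$.

Second, suppose that $L^{(t)}$ vanishes on block 2 or 3, and that the clean samples of that block are kept. By Lemma 3, the corresponding block of $M^{(t)}$ satisfies
$$\begin{aligned}\text{block 2:}\quad&\eta\sigma_1=\tau\|A_2\|/(\hat pN)=(1+o(1))\tau,&&\eta\sigma_2=O(\tau/\sqrt d);\\ \text{block 3:}\quad&\eta\sigma_1=(1+o(1))\theta\tau,&&\eta\sigma_2=o(\theta\tau).\end{aligned}\tag{2}$$
The second line holds whichever ramp entries are kept, since they contribute only $O(\tau/d)$.

### 4.2 The Lower Bound

**Proof of Theorem 1.** Apply Lemma 1 at a constant time $t_1$, to be chosen below. Write the error on block 1 as $Z+F$, where $Z=Z\Pi$ is supported on row 1 and $\|F\|_\infty\le\rho_0^{t_1-3}\tau$. Let $\Gamma$ be the mirror.

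Consider an iteration that keeps exactly the entries of $\Omega'$ outside row 1. Then $G=-\hat p^{-1}\mathcal P_{\Omega'}F+G'$, where $G'$ is the part of $\hat p^{-1}\mathcal P_\Omega F$ in row 1. Since $L+Z$ has rank $k$ and $Z\in\mathcal T$, we have $\mathcal R(Z)=0$. The new error is therefore $Z^++F^+$, with
$$Z^+=Z+G'\Pi,\qquad F^+=KF+\Pi G'(I-\Pi)+\mathcal R(Z+F+G)-\mathcal R(Z).$$
The terms after $KF$ have entries at most $C(1/d+\tau)\|F\|_\infty$. Hence
$$\|F^+\|_\diamond\le\|F\|_\diamond/16,\qquad\|Z^+-Z\|_\infty+\eta\|G\|\le C\|F\|_\infty.$$

These constants do not depend on $t_1$, and $\rho_0<1/16$. So we can fix $t_1$, with $2^{4-t_1}\le y_*/8$, such that the following hold for as long as such iterations continue:

- $Z$ moves by at most $16^{-t_1}\tau$ in total.
- $\|F\|_\infty+\eta\|G\|$ is at most $16^{-t}\tau$ in iteration $t$ of stage 2, and at most $16^{-T-t}\tau$ in iteration $t$ of stage 3.

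Since $\langle f,v_j\rangle\ge1/2$, every entry of row 1 in block 1 then has error at least $y_*\tau/4$. We check by induction that these iterations continue until the algorithm stops.

*Stage 2.* Block 2 has error $o(16^{-t}\tau)$ by Lemma 5. Together with (2), this gives
$$(1-o(1))(2^{3-t}+\theta)\tau\le\zeta_t\le2^{4-t_1}\tau\qquad(t\ge t_1).$$
So in block 1, row 1 and the mirror are cut. All other clean samples, in every block, are kept.

Since $T\ge10\log n$, at the end of the stage $\eta\sigma_{k+2}(\bar M)=(1+o(1))\theta\tau$ and $\eta\sigma_{k+3}(\bar M)=o(\theta\tau)$. A third stage begins, with $k_3=r$ and $\zeta_0=(1+o(1))\theta\tau$.

*Stage 3.* The whole ramp is cut. By Lemma 5, block 3 has error $o(16^{-t}\theta\tau)$ for $t\ge1$, and so $\zeta_t=(1+o(1))2^{3-t}\theta\tau$. The kept entries in blocks 1 and 2 are unchanged.

Finally, $\sigma_{r+1}(\bar M)\le CN16^{-T}\le CN(\epsilon/N)^{27}<\epsilon/(8\nu)$, so the algorithm stops. Its error in row 1 of block 1 is at least $y_*\tau/4\ge r/\log n\ge\|L^*\|_\infty/\log n$. ∎

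### 4.3 Proof of Lemma 1

From now on, $E^{(t)}$ is the error on block 1 and $S$ is block 1 of $\widetilde S^*$. Let $\Gamma$ be the mirror, and let $E^\infty$ be the corresponding fixed point from Lemma 5.

**Lemma 6.** *With probability $1-o(1)$, we have $k_1=k$, $k_2=k+1$ and $\|E^\infty\|_\infty=o(\tau)$. In stage 2, $\zeta_0=\tau\|A_2\|/(\hat pN)+O(n^{-6})$, and both $E^{(0)}$ and $E^{(1)}$ are within $n^{-20}$ of $E^\infty$ entrywise.*

*Proof.* The mirror signs are balanced within each type, and the seed entries are $o(\tau)$. By Lemma 3(b), $\hat p^{-1}\mathcal P_{\mathcal T}\mathcal P_\Omega S$ has entries $o(\tau)$, with or without the mirror. So both fixed points, with the mirror kept and with it cut, have entries $o(\tau)$.

Initially $\zeta_0\ge4r>\|M\|_\infty$, so every sample is kept. Lemma 5(c) and (2) give $k_1=k$ and $\|E^{(1)}\|_\infty=o(1)$. We claim that for $t\ge1$ in stage 1,
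$$\|E^{(t)}\|_\infty=o(16^{-t}+\tau),\qquad\zeta_t=(1+o(1))(1+2^{m+3-t})\tau.$$

Given these estimates up to time $t$, all clean and seed samples are kept. The whole mirror is kept for $t\le m+1$, when $\zeta_t\ge(5-o(1))\tau$. It is cut for $t\ge m+2$, when $\zeta_t\le(3+o(1))\tau$. Applying Lemma 5(b) on each of these two time intervals gives the next error estimate.

On block 1, $\eta\|G\|\le C\|E^{(t)}\|_\infty+(16r\rho_0+o(1))\tau$, and $16r\rho_0<1/2$. So (2) gives the next threshold estimate, and the claim follows.

At the end of the stage, $\eta\|G\|=o(\tau)$ on block 1. The remaining assertions follow from (2), Lemma 5(b) and $T\ge10\log n$. ∎

Next we determine the signs of the faint error left by the seed. Write $i\sim j$ if $(i,j)\in\Omega'$. A light row $i$ is a *child* of $j\in\mathcal J$ if $n_i=1$ and $i\sim j$. Put $\varepsilon_j=-1$ for seed columns and $\varepsilon_j=1$ otherwise. Let $D_i=I-\rho_0\Lambda$ for light $i$, and $D_i=I$ for heavy $i$.

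**Lemma 7.** *With probability $1-o(1)$, the matrix $G^\infty=\hat p^{-1}\mathcal P_{\Omega'}(S-E^\infty)$ has $\eta\|G^\infty\|\le C\tau/\sqrt d$, and the following hold for all light $i,j'$.*

*(a) If $i\notin\mathcal I$ and $j'\notin\mathcal J$, then $E^\infty_{ij'}=o(\delta\tau)$.*

*(b) If $j'\in\mathcal J$, then $E^\infty_{ij'}\le-\omega\delta\tau/C$.*

*(c) If $i$ is a child of $j$ and $j'\notin\mathcal J$, then $\varepsilon_j\,\mathrm{sgn}\langle v_j,v_{j'}\rangle\,E^\infty_{ij'}\ge\omega\delta\tau/C$.*

*Proof.* Factor $L+E^\infty=(V+a)(V+b)^\top$, with
$$a=E^\infty V/N,\qquad b^\top=(I+V^\top a/N)^{-1}V^\top E^\infty(I-\Pi)/N.$$
Let $z\in\mathbb R^{2N}$ list the row norms of $a$ and $b$. Then $\|z\|_\infty=o(\tau)$ and $N\|z\|_1\le C\|E^\infty\|_1$.

The fixed point property gives $G^\infty(V+b)=0$ and $G^{\infty\top}(V+a)=0$. By Lemma 3(b) and (1), these equations read
$$\begin{aligned}(D_i+o(1))\,a_i&=\frac1d\sum_{j\sim i}(v_j+b_j)\big(S_{ij}-\langle v_i,b_j\rangle\big),\\ (D_j+o(1))\,b_j&=\frac1d\sum_{i\sim j}(v_i+a_i)\big(S_{ij}-\langle a_i,v_j\rangle\big).\end{aligned}\tag{3}$$
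On $\Omega'$, the matrix $S$ consists only of the seed.

*Total mass.* Let $E_0=aV^\top+Vb^\top$. Then
$$(\mathrm{Id}-K)E_0=\hat p^{-1}\mathcal P_{\mathcal T}\mathcal P_{\Omega'}(S-ab^\top)-\mathcal P_{\mathcal T}G^\infty.$$
The operator $\sum_{t\ge0}K^t\mathcal P_{\mathcal T}$ is self-adjoint and bounded in $\|\cdot\|_\infty$, so it is bounded in $\|\cdot\|_1$. Since $G^\infty V=-G^\infty b$ and $G^{\infty\top}V=-G^{\infty\top}a$,
$$\|\mathcal P_{\mathcal T}G^\infty\|_1\le C\|z\|_\infty\|G^\infty\|_1=o\big(N(\tau+\|z\|_1)\big).$$
The seed contributes at most $CN\tau$, and the terms involving $ab^\top$ contribute $o(N\|z\|_1)$. Hence $N\|z\|_1\le CN\tau+o(N\|z\|_1)$, that is, $\|z\|_1\le C\tau$. It follows that
$$\|G^\infty\|_F^2\le Cp^{-2}d\,(\tau^2+\|z\|^2)\le C\tau^2N^2/d,$$
which is the first assertion.

*Decay away from row 1.* Define $w\in\mathbb R^{2N}$ by
$$w=\begin{cases}1&\text{at row }1,\\ n_i/d^2+\xi&\text{at row }i\ne1,\\ 1/d&\text{at columns in }\mathcal J,\\ \xi&\text{at the other columns.}\end{cases}$$
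Let $Q$ be the dilation of $A_1/d$. Lemma 3(c) gives $Qw\le Cw$ coordinatewise, and (3) gives $z\le C\tau w+CQz$. Iterating $s_0$ times and using Lemma 3(a), we obtain
$$z\le C\tau w+C\|z\|_1/N\le C'\tau w.$$

*Signs.* Insert this bound into (3). Row 1 gives $a_1=\tau\omega^{-2}(hf+o(1))$. For $j\in\mathcal J$, the rows $i\ne1$ contribute $O(\tau/d^2)$ to the equation for $b_j$. The quantity $S_{1j}-\langle a_1,v_j\rangle$ has sign $-\varepsilon_j$ and size at least $\tau/(C\omega^2)$. Hence
$$b_j=-\varepsilon_j\|b_j\|(f+o(1)),\qquad\|b_j\|\ge\tau/(C\omega^2d).$$
Together with $z\le C\tau w$, this proves (a) and (b).

If $i$ is a child of $j$, the columns other than $j$ contribute $O(\tau\xi)$ to the equation for $a_i$. So for light $j'\notin\mathcal J$,
$$E^\infty_{ij'}=\frac{\varepsilon_j\beta\|b_j\|}{2d}\Big(\langle D_i^{-1}v_j,v_{j'}\rangle+o(1)\Big)+O(\tau\xi).$$
Because $\ell$ is odd, $|\langle x,x'\rangle|\ge1$ for all $x,x'\in\{\pm1\}^\ell$. Therefore $\langle D_i^{-1}v_j,v_{j'}\rangle$ has the sign of $\langle v_j,v_{j'}\rangle$ and absolute value at least $1/2$. The same is immediate for heavy $j$. This proves (c). ∎

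The threshold must be known to precision $o(\delta\tau)$ for the mirror to detect these signs. The ramp provides this precision.

**Lemma 8.** *With probability $1-o(1)$, in stage 2 we have $\zeta_1=(\zeta_*+o(\delta))\tau$.*

*Proof.* We first show that $\|A_2\|$ and $\|A'\|$ have variance $O(p)$, following the argument of [LMZ20]. Let $A$ be either matrix, with nonnegative leading singular vectors $u,u'$. On the event of Lemma 3(a), $\|A\|\ge d/2$ except with probability $O(n^{-2})$. Applying the dilation of $A/\|A\|$ to $(u,u')$ a total of $s_0$ times then gives $\|u\|_\infty,\|u'\|_\infty\le C/\sqrt N$.

Zeroing entry $(i,j)$ lowers $\|A\|$ by an amount between 0 and $A_{ij}u_iu_j'$. The Efron–Stein inequality yields
$$\mathrm{Var}\|A\|\le\mathbb E\sum_{i,j}A_{ij}u_i^2u_j'^2\le Cp+Cn^{-2}.$$
In particular, $\mathbb E\|A\|=d+O(\sqrt d)$.

Let $\lambda=\|A_2\|/(\hat pN)$, so that $\lambda=\pi_*+O_P((Nd)^{-1/2})$. By Lemma 6, iteration 0 of stage 2 keeps the sampled ramp entries with
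$$l<l_*=gN/2+(\lambda-\pi_*+O(n^{-5}))N^2/r.$$
Since $g/N\ge\omega/\sqrt{Nd}$, we have $l_*\in[1,gN]$ with probability $1-o(1)$.

Let $\Delta$ hold the values $\pi_l$ at the kept ramp entries, and zeros elsewhere. By (2) and Lemmas 6 and 7, $\sigma_{k+2}(M^{(0)})$ comes from block 3. Thus
$$\zeta_1/\tau=4\lambda+\|\theta A'-4r\Delta\|/(\hat pN).\tag{4}$$

Now let $u,u'$ belong to $A'$. The matrix $\theta A'$ has singular gap at least $\theta d/2$, while $\|\Delta\|\le C$. The Schur complement formula for the leading eigenvalue of the dilation gives
$$\|\theta A'-4r\Delta\|=\theta\|A'\|-4r\,u^\top\Delta u'+O\!\left(\frac{\|\Delta u'\|^2+\|\Delta^\top u\|^2}{\theta d}\right).$$
We estimate the three terms, uniformly in $l_*$.

- The first is $\theta\,\mathbb E\|A'\|+O_P(\theta\sqrt p)$.
- For the second, Lemma 3 and Wedin's theorem place $u,u'$ within $C/\sqrt d$ of $\mathbf 1/\sqrt N$. So $\sum_{\rm ramp}|u_iu_j'-1/N|\le Cg/\sqrt d$. The sampling of the ramp is independent of $A'$, and $\pi_l=1+O(d^{-1/2})$. By Kolmogorov's maximal inequality, the number of kept ramp entries is $pl_*+O_P(\sqrt{pgN})$. Markov's inequality now gives
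$$u^\top\Delta u'=pl_*/N+O_P\big(pg/\sqrt d+\sqrt{pg/N}\big).$$
- The third is $O_P(pg/(\theta d))$. Indeed, $\Delta$ has $O_P(pgN)$ bounded entries, at most five per line, and $u,u'$ have entries at most $C/\sqrt N$.

Since $pg\le2\omega\sqrt{d/N}$, each of these errors is $O_P(\omega/\sqrt N)$. Also
$$\frac{4rpl_*}{Nd}=\frac{2rg}N+4(\lambda-\pi_*)+O(n^{-5}),$$
so $\lambda$ cancels in (4). Replacing $\hat pN$ by $d$ there costs $O_P(\theta/\sqrt{Nd})$. We conclude that
$$\zeta_1/\tau=\zeta_*+O_P\big(\omega/(d\sqrt N)\big),$$
and $\omega/(d\sqrt N)\le\delta/\omega$. ∎

**Proof of Lemma 1.** All iterations below belong to stage 2. By Lemmas 6 and 8, iteration 1 keeps a sampled mirror entry exactly when $s_{ij}E^\infty_{ij}>(1+o(1))\delta\tau$. By Lemma 7, it keeps:

- no mirror entry outside the rows $\mathcal I$;
- in a light column of $\mathcal J$, exactly the negative mirror entries;
- in a child $i$ of $j$, exactly the mirror entries with $s_{ij'}=\varepsilon_j\,\mathrm{sgn}\langle v_j,v_{j'}\rangle$.

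*Form of the error.* We show by induction that, for each fixed $t\ge1$,
$$\zeta_t=(2^{3-t}+o(1))\tau,\qquad E^{(t)}=\tau\big(a^tV^\top+V(b^t)^\top\big)+o(\tau)\ \text{ entrywise}.\tag{5}$$
Here $a^t$ and $b^t$ are bounded, and are supported on $\{1\}\cup\mathcal I$ and $\mathcal J$ respectively. We start with $a^1=b^1=0$. We also verify that for $t\ge2$ the mirror is cut and all clean samples outside row 1 are kept.

Suppose this holds at time $t$. Then $G$ has entries $O(\tau/p)$ in the rows $\{1\}\cup\mathcal I$, and $o(\tau/p)$ elsewhere. The restriction of $A_1$ to these $o(N)$ rows has norm $o(d)$, by Lemma 3(a). Hence $\|G\|=o(\tau N)$ and $\|\Pi G\Pi\|_\infty=o(\tau)$. Block 2 has error $o(\tau)$ by Lemma 5, and block 3 obeys (2). This gives the next threshold in (5).

A column outside $\mathcal J$ has only $o(d)$ samples in the rows $\mathcal I$. So by Lemma 4(b), the error keeps the form (5), with
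$$a^{t+1}=a^t+\frac{GV}{\tau N},\qquad b^{t+1}=b^t+\frac{G^\top V}{\tau N}$$
on their supports. We evaluate these updates using Lemma 3(b) and (1), absorbing $o(1)$ terms into (5).

*Rows in $\mathcal I$.* Let $\phi=\mathbb E|\langle x,x'\rangle|$ for uniform $x'\in\{\pm1\}^\ell$. The second and fourth moments give $\sqrt{\ell/3}\le\phi\le\sqrt\ell$, so $\ell/2\le h\phi\le\ell$. Kept mirror entries have residual $(4s_{ij}+o(1))\tau$, and each sign has density $\rho_0/2$. For a child $i$ of $j$ we obtain
$$a_i^2=\frac{2\rho_0\phi}{\beta\ell}\,(0,x)\quad\text{if }v_j=\beta(\tfrac12,x),\qquad\quad a_i^2=\frac{\varepsilon_j\rho_0}{\beta}\,f\quad\text{if }j\text{ is heavy}.$$
Heavy rows have $a_i^2=0$, and every row has $\|a_i^2\|\le4\rho_0\sqrt r$. Since $n_i=o(d)$, later steps give $a_i^{t+1}=(I-D_i)a_i^t$. Thus $a_i^t=(\rho_0\Lambda)^{t-2}a_i^2$.

*Columns in $\mathcal J$.* By Lemma 3(c), all but $o(d)$ of the light rows $i\sim j$ are children of $j$. Hence $b_j^t=-(B_t/h)f$ for light $j$ and $b_j^t=-\varepsilon_j(B_t'/h)f$ for heavy $j$, where
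$$B_2=\frac{h\rho_0}\beta,\qquad B_{t+1}=\frac{\rho_0}4B_t+\frac{(1-\rho_0)h\phi}\beta\,\rho_0^{t-1},$$
$$B_2'=0,\qquad B_{t+1}'=\frac{h^2\rho_0}{2\beta^2}\Big(\frac{\rho_0}4\Big)^{t-2}.$$
Put $\gamma_t=\gamma\rho_0^{\max\{t-3,0\}}$. The recursions give
$$0\le B_t,B_t'\le2\gamma_t,\qquad B_3\ge(1-\rho_0)\gamma/(2\beta).$$
Outside row 1, the error is therefore at most $(7\gamma_t+o(1))\tau$. So for $t\ge2$ the clean samples there are kept and the mirror is cut, as claimed.

*Row 1.* We have $a_1^t=y_tf$, with $y_2=0$. In units of $\tau$, the errors at its light and heavy samples are
$$R_t=\tfrac\beta2y_t-B_t,\qquad R_t'=hy_t-B_t'.$$
The $o(d)$ seed samples are an exception, but their contribution is negligible. Provided there is no tie at the threshold,
$$y_{t+1}=y_t-\frac{R_t}{2\beta}\,1_{\{|R_t|<2^{3-t}\}}-\frac{hR_t'}\ell\,1_{\{|R_t'|<2^{3-t}\}}.$$
Ties do not occur. Given the earlier decisions, $R_t$ and $R_t'$ are polynomials in $\rho_0$ with algebraic coefficients and no constant term, and $\rho_0$ is transcendental.

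At $t=2$ both kinds of samples are kept, and $hy_3=hB_2/(2\beta)\le\gamma$. So both kinds are kept at $t=3$ as well, and
$$hy_4\ge\frac{hB_3}{2\beta}\ge\frac{h\gamma}5\ge1.$$

Suppose that $t\ge4$ and $hy_t\ge(3/4)^{t-4}$. Then $R_t'\ge(3/4)^{t-4}-2\gamma_t>2^{3-t}$, so the heavy samples are cut. Consequently $y_{t+1}$ equals either $y_t$ or $\frac34y_t+B_t/(2\beta)$. The lower bound on $hy_t$ thus holds for all $t\ge4$.

It follows that
$$R_t\ge\frac\beta{2h}\Big(\frac34\Big)^{t-4}-2\gamma_t>2^{3-t}$$
for all $t$ beyond a constant $t_0$. From then on, $y_t$ equals a constant $y_*>0$. Substituting into (5) proves the lemma. ∎

### 4.4 The Upper Bound

In this section constants are absolute, and the symbols of Section 3.1 are free for reuse. We choose $c$ small and then $C_0\ge1/c$ large.

We replace all $n\times n$ matrices by their dilations, so that $P_k$ retains $2k$ eigenvalues. Let $X=\mathrm{diag}(U^*,V^*)$, whose rows $x_j$ have norm at most $\chi=\sqrt{\nu/n}$. Let $A$, $\Gamma$ and $W$ be the dilations of the indicator of $\Omega$, the indicator of the support of $\widetilde S^*$, and $\mathbf 1\mathbf 1^\top-\hat p^{-1}\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)$. Define
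$$\|u\|_\Omega=\max_i\Big(\sum_j|W_{ij}|u_j^2\Big)^{1/2},\qquad\|E\|_{\max}=\min_{E=YY'^\top}\|Y\|_{2,\infty}\|Y'\|_{2,\infty}.$$
The second is the usual factorization norm. It satisfies $\|E\|_\infty\le\|E\|_{\max}$ and $\|W\circ E\|\le\|W\|\,\|E\|_{\max}$, where $\circ$ is the entrywise product.

Call $E$ *$\delta$-regular* if $\|E\|_{\max}\le\frac54\chi^2\delta$ and $E=YX^\top+F$, where $\|Y\|_{2,\infty}\le\frac54\chi\delta$ and every row of $F$ has $\|F_i\|_\Omega\le\sqrt c\,\chi\delta$.

**Lemma 9.** *With probability at least $1-n^{-2}$, the following holds for every iteration. If $L^{(t)}-L^*$ is $\delta$-regular and $\eta\delta/3\le\zeta_t\le2\eta\delta$, then $\|M^{(t)}-L^*\|\le\delta/1000$. If also $\delta\le5\sigma_k^*$, then $P_k(M^{(t)})-L^*$ is $\delta'$-regular for every $\delta'\ge\max\{\sigma^*_{k+1},\delta/2\}$.*

**Proof of Theorem 2.** We show that at each test of the outer loop there is a number $\bar\delta$ such that $L^{(0)}-L^*$ is $\bar\delta$-regular and
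$$\eta\bar\delta/3\le\zeta_0\le2\eta\bar\delta,\qquad\|\bar M-L^*\|\le\bar\delta/1000,\qquad0\le\bar\delta-\sigma^*_{k_q+1}\le10^{-5}\epsilon/\nu.$$
Initially $\bar\delta=\sigma_1^*$ works, by Lemma 9.

Suppose the test passes, and let $k$ be the new rank. Weyl's inequality gives $1.001\,\bar\delta>\epsilon/(8\nu)$, hence $\sigma_{k_q+1}(\bar M)\ge0.998\,\bar\delta$ and $\sigma_k^*\ge0.49\,\bar\delta$. In particular $k_q<k\le r$. Put
$$\delta_0=\bar\delta,\qquad\delta_t=\sigma^*_{k+1}+2^{3-t}\sigma_k^*\quad(t\ge1).$$
Then $\delta_t\le5\sigma_k^*$ and $\delta_{t+1}\ge\delta_t/2$. By induction, Lemma 9 and Weyl's inequality show that $L^{(t)}-L^*$ is $\delta_t$-regular and that
$$|\zeta_{t+1}/\eta-\delta_{t+1}|\le5\delta_t/1000\le\delta_{t+1}/100.$$
Since $2^{3-T}\sigma_1^*\le10^{-5}\epsilon/\nu$, the value $\bar\delta=\delta_T$ works at the next test.

The rank increases in every stage, so the test fails after at most $r$ stages. At that point $\bar\delta\le\epsilon/(7\nu)$, and $\|\widehat L-L^*\|_F\le\frac54\nu\bar\delta\le\epsilon$. ∎

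**Proof of Lemma 9.** Since $p\le1$, the hypothesis gives $\sqrt n\ge C_0r$ and $pn/\nu\ge C_0\sqrt n$. With probability at least $1-n^{-2}$, the following hold.

1. We have $\hat p\ge p/2$, and both $\|W\|$ and $\|p^{-1}A\circ\Gamma-\Gamma\|$ are at most $C\sqrt{n/p}$.
2. The line sums of $A\circ\Gamma$ are at most $2\rho pn$.
3. For every $i$, $\|\sum_jW_{ij}x_jx_j^\top\|\le c$.
4. For every $a\ge0$ and unit vector $y$, $\big\|\Gamma^a|Xy|\big\|_\Omega\le C(2\rho n)^a$.

Items 1–3 follow from Lemma 2, Chernoff's bound and the matrix Bernstein inequality, respectively.

For item 4, the vector $u=(\rho n)^{-a}\Gamma^a|Xy|$ does not depend on $\Omega$, and has $\|u\|\le1$ and $\|u\|_\infty\le\chi$. Chernoff's bound gives
$$\Pr\Big(p^{-1}\sum_jA_{ij}u_j^2\ge6\cdot4^a\Big)\le2^{-6\cdot4^apn/\nu}.$$
Take a union bound over $i$, over $a$, and over a $1/2$-net of at most $5^{2r}$ unit vectors. The map $y\mapsto\|\Gamma^a|Xy|\|_\Omega$ is a seminorm, so the bound extends to all unit $y$.

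*The perturbation.* Let $E=L^{(t)}-L^*$ and $\zeta=\zeta_t$. Since $\|E\|_\infty\le5\eta\delta/16<\zeta$, every clean sample is kept. Therefore $H=M^{(t)}-L^*$ satisfies
$$H=W\circ E+H_1,\qquad|H_1|\le\bar H:=4\zeta p^{-1}A\circ\Gamma\ \text{ entrywise}.$$
The sample size gives $\chi^2\sqrt{n/p}\le c\sqrt p$. So by items 1 and 2, there is $\beta=Cc\delta$ that bounds $\|H\|$, $8\zeta\rho n$ and the line sums of $\bar H$, and for which
$$\|H-H_1\|\le\sqrt p\,\beta,\qquad\|\bar H-4\zeta\Gamma\|\le\sqrt p\,\beta.$$
This proves the first assertion.

By telescoping, $H^a-H_1^a$ and $\bar H^a-(4\zeta\Gamma)^a$ have norm at most $a\sqrt p\,\beta^a$. Also $\|u\|_\Omega\le\sqrt{2/p}\,\|u\|$ for every $u$, and $|H_1^aXy|\le\bar H^a|Xy|$. With item 4, this gives, for unit $y$,
$$\|H^aXy\|_\Omega\le C(2\beta)^a.\tag{6}$$

*Row norms.* By (6) with $a=0$, every row of $E$ has $\|E_i\|_\Omega\le C\chi\delta$. Cauchy–Schwarz then gives, for $a\ge1$,
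$$\|(W\circ E)H^aX\|_{2,\infty}\le C\chi\delta(2\beta)^a.$$
For $a=0$, use item 3 on $YX^\top$ and Cauchy–Schwarz on $F$. This gives $\|(W\circ E)X\|_{2,\infty}\le C\sqrt c\,\chi\delta$.

Multiplication by $H_1$ scales the largest row norm by at most $\beta$. By induction on $a$, for a large constant $C'$ and small $c$,
$$\|H^aX\|_{2,\infty}\le\chi\upsilon^a,\qquad\upsilon:=C'\sqrt c\,\delta\le\delta/1000.\tag{7}$$

*Projection.* We use the expansion of [NNS+14, JN15]. Write $L^+=P_k(M^{(t)})=Z\Theta Z^\top$, where $Z$ has orthonormal columns and $\|\Theta^{-1}\|\le4/(3\sigma_k^*)$. The eigenvector equation gives $Z=\sum_{a\ge0}H^aL^*Z\Theta^{-a-1}$. Hence
$$L^+-L^*=\sum_{a,b\ge0}H^aXB_{a+b}X^\top H^b,\qquad XB_sX^\top=L^*Z\Theta^{-s-1}Z^\top L^*-1_{\{s=0\}}L^*.$$
Substituting $L^*Z\Theta^{-1}=Z-HZ\Theta^{-1}$ and using $\|L^+-L^*\|\le\sigma^*_{k+1}+2\|H\|$, we get
$$\|B_0\|\le\sigma^*_{k+1}+5\|H\|,\qquad\|B_s\|\le2(2/\sigma_k^*)^{s-1}\quad(s\ge1).$$

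Since $2\upsilon/\sigma_k^*\le1/100$, (7) yields
$$\|L^+-L^*\|_{\max}\le\chi^2(\sigma^*_{k+1}+10\upsilon)\le\tfrac54\chi^2\delta'.$$
The terms with $b=0$ form a matrix $Y^+X^\top$, and the same calculation gives $\|Y^+\|_{2,\infty}\le\frac54\chi\delta'$. By (6) and (7), each row of the sum of the remaining terms has $\Omega$-norm at most
$$C\chi\sum_{a\ge0,\ b\ge1}\upsilon^a(2\beta)^b(2/\sigma_k^*)^{a+b-1}\le C\chi\beta\le\sqrt c\,\chi\delta'.$$
So $L^+-L^*$ is $\delta'$-regular. ∎
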